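# Truncated Credit in Adaptive Submodular Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** adaptive submodularity, policy gradients, credit assignment, time inconsistency

## Summary

The full policy gradient credits an action with all later gains. Its submodular variant credits only the immediate gain. We ask what is learned when an action is credited with the next $m$ gains. For tabular policies and vanishing regularization, the two extremes guarantee fractions $1$ and $1-1/e$ of the optimal value. Every fixed window $m\ge2$ has a worse guarantee than both. The ratio is exactly $1-e^{-3/4}$ for $m=2$ and tends to exactly $1/(1+e)$ as $m$ grows. Discounting the credit avoids this loss.

## Contribution(s)

1. Every window guarantees $1/(1+e)$, and a two-step window guarantees $1-e^{-3/4}$ (Theorem 4).
   **Context:** The case $m=1$ is the greedy bound of Golovin & Krause (2011). We know of no earlier bounds for intermediate windows.
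2. Both constants are tight, and no fixed $m\ge2$ attains $1-1/e$ (Theorem 5).
   **Context:** On the hard instances, the expected update converges to the same policy from every initialization.
3. Geometric discounting retains $1-1/e$, exactly without truncation and asymptotically with it (Theorem 6).
   **Context:** Discounted credit is a standard way to reduce variance (Baxter & Bartlett, 2001).

## Abstract

We study KL-regularized policy gradients for adaptive submodular maximization in which each action is credited with $m$ consecutive gains. As the regularization vanishes, the learned policy approaches an equilibrium of a game between its own steps. Its worst-case approximation ratio is $1-1/e$ for $m=1$. We prove that the ratio is $1-e^{-3/4}$ for $m=2$, is always at least $1/(1+e)$, and converges to this value as $m\to\infty$. Any fixed discount restores $1-1/e$ at long horizons.

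## 1 Introduction

*Adaptive Submodular Policy Optimization* (Anonymous) compares two updates for an $n$-step problem. `KL-PO` multiplies the gain in step $t$ by the scores of all $t$ actions taken so far. `KL-SubPO` keeps only the latest score. This cuts the number of terms from $O(n^2)$ to $O(n)$, and the resulting policy is greedy in the limit of no regularization.

The natural compromise is to keep the latest $m$ scores. It uses $O(mn)$ terms and includes more of the true gradient, so one might expect a guarantee between those of the greedy and optimal policies. This is false. The table shows the ratios. For each fixed $m$, the worst case is taken over all horizons.

| Credit | Worst-case ratio |
|---|---|
| $m=1$ (`KL-SubPO`) | $1-1/e\approx0.632$ (known) |
| $m=2$ | $1-e^{-3/4}\approx0.528$ |
| Fixed $m\ge3$ | Between $1/(1+e)$ and $1-e^{-(m+1)/(2m)}$ |
| Limit of large fixed $m$ | $1/(1+e)\approx0.269$ |
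| No truncation (`KL-PO`) | $1$ |

The cause is that consecutive steps optimize different, overlapping windows. A step has no reason to collect a large gain if its successors would respond by collecting less. The policy can therefore postpone its best actions until too little time remains. Submodularity limits the damage, and we determine by how much.

## 2 Background

An agent acts for $n$ steps. The sets of actions and observations are finite, and actions may be repeated. The environment has a hidden variable. Given this variable, each play of an action returns an independent observation whose law depends on the action. A *history* $h$ is a multiset of action–observation pairs, and we consider only histories that can occur. The reward is $r(h)$, with $r(\emptyset)=0$.

We write $V(\pi)$ for the expected final reward of policy $\pi$ and $V^*$ for the optimal $n$-step value. We omit contexts, since the bounds apply to each context separately. We write $z_+=\max\{z,0\}$.

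### 2.1 Adaptive Submodularity

Let $\Delta(a\mid h)=\mathbb E[r(h+\{(a,y)\})\mid h]-r(h)$ and $G(h)=\max_a\Delta(a\mid h)$. We assume that $\Delta(a\mid h)$ is nonnegative and does not increase as $h$ grows. The *greedy* policy plays an action that attains $G(h)$.

We use the basic inequality of Golovin & Krause (2011). If $\pi'$ takes at most $L$ steps and $H$ is the history generated by any other policy, then
$$V(\pi')\le \mathbb E[r(H)]+L\,\mathbb E[G(H)].\tag{1}$$
To see this, run both policies, independently given the hidden variable. The expected reward of the combined history is at least $V(\pi')$, and each step of $\pi'$ adds at most $G(H)$ in expectation. The same argument applies when both policies start from a common history.

### 2.2 KL-Regularized Policy Optimization

Fix $\beta>0$ and a reference policy $\pi_0$ with full support. The regularized gain in step $t$ is
$$f_t=\Delta(a_t\mid h_{t-1})-\beta\log\frac{\pi(a_t\mid h_{t-1};\theta)}{\pi_0(a_t\mid h_{t-1})}.$$
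We use tabular softmax policies, $\pi(a\mid h;\theta)\propto e^{\theta_{h,a}}$. None of the losses below is due to function approximation.

## 3 Algorithm

The *$m$-window update* samples a trajectory and moves $\theta$ along
$$\sum_{t=1}^n(f_t-\beta)\sum_{\ell=\max\{1,t-m+1\}}^{t}\nabla\log\pi(a_\ell\mid h_{\ell-1};\theta).\tag{2}$$
This is `KL-SubPO` for $m=1$ and `KL-PO` for $m\ge n$.

**Definition 1.** *A policy is an $m$-equilibrium if, at every history, it uses only actions that maximize the expected total gain in the next $m$ steps, given that the later steps follow the policy. The window includes the current step and ends at the horizon if that comes first.*

An equilibrium may be randomized and may depend on the order of the history. Deterministic equilibria exist by backward induction.

**Proposition 2.** *From any initialization, the flow along the expectation of (2) converges to a unique policy $\pi_{m,\beta}$. Every limit point of $\pi_{m,\beta}$ as $\beta\to0$ is an $m$-equilibrium.*

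*Proof Sketch.* The target of the update at a history depends only on the policy at longer histories, so backward induction applies. See Appendix A.1. □

## 4 Analysis

Define
$$\rho_m=\inf\ \liminf_{\beta\to0}\ V(\pi_{m,\beta})/V^*,$$
where the infimum is over horizons, reference policies, and instances with $V^*>0$.

### 4.1 Guarantees for Truncated Credit

A single greedy deviation shows that a window earns at least one greedy gain. This gives a ratio of order $1/m$ only. Repeating the deviation until the horizon gives much more.

**Lemma 3 (Window Bound).** *Consider an $m$-equilibrium at a history with $u\ge m$ steps left. Let $G_1\ge\dots\ge G_u$ be the expected gains of the greedy policy started there. The expected gain of the equilibrium in its next $m$ steps is at least*
$$G_1+\sum_{i=u-m+2}^{u}G_i .$$

So a window earns the first greedy gain and the *last* $m-1$ greedy gains.

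**Theorem 4 (Guarantees).** *For all $m$ and $n$, every $m$-equilibrium $\pi$ satisfies $V(\pi)\ge V^*/(1+e)$. If $m=2$, then $V(\pi)\ge(1-e^{-3/4})V^*$.*

*Proof Sketch.* Track the value of switching to the greedy policy with $u$ steps left. If this value is much lower than it was with $eu$ steps left, then (1) forces the last greedy gains to be large. By Lemma 3, the equilibrium earns them. See Appendix A.2. □

### 4.2 Tightness

**Theorem 5 (Tightness).** *For every $m\ge2$, we have $\rho_m\le1-e^{-(m+1)/(2m)}$. Moreover, $\limsup_{m\to\infty}\rho_m\le1/(1+e)$. With Theorem 4, this gives*
$$\rho_2=1-e^{-3/4},\qquad \inf_m\rho_m=\lim_{m\to\infty}\rho_m=\frac1{1+e}.$$

*Proof Sketch.* Section 5 constructs instances with a slow schedule of actions. A departure from the schedule is answered by $m-1$ low-gain steps, which makes it unprofitable. A small perturbation then makes this equilibrium unique. See Appendices A.3–A.5. □

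### 4.3 Discounted Credit

Now multiply the term $(t,\ell)$ in (2) by $\lambda^{t-\ell}$, where $\lambda\in[0,1)$. Proposition 2 holds with the same proof, once the gains in Definition 1 are weighted by $1,\lambda,\dots,\lambda^{m-1}$.

**Theorem 6 (Discounting).** *Let $\pi$ be a discounted $m$-equilibrium. If $m\ge n$, then $V(\pi)\ge(1-1/e)V^*$. For every $m$,*
$$V(\pi)\ge\Big(1-\exp\Big[-1+\frac{2\lambda}{(1-\lambda)n}\Big]\Big)V^*.$$

*Proof Sketch.* With discounting, the chain of greedy deviations puts its weight on the early greedy gains. See Appendix A.6. □

## 5 Hard Instances

Both instances have a state $x$, a nonnegative vector that starts at zero. An action adds an independent random nonnegative vector to $x$, and this increment is observed. The reward is $nF(x)$.

### 5.1 Common Structure

Fix rational lengths $0<L_1<\dots<L_J=1$, a finite measure $\nu$ on *levels* $\omega\in(0,1]$, and rates $\psi_1>\dots>\psi_{J-1}>0$. Let $B_j=(L_j,L_{j+1}]$. The state has a *main* coordinate $w$, *paths* $y_1,\dots,y_J$, *fillers* $z_1,\dots,z_{J-1}$, and *switches* $k_1,\dots,k_{J-1}$. Define
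$$C(x)=\int\Big[1-\kappa(\omega,w)\prod_{j:\,\omega\le L_j}\Big(1-\frac{y_j}{\tau_j(\omega)}\Big)_+\prod_{j:\,\omega\in B_j}\Big(1-\frac{\psi_jz_j}{\nu(B_j)}\Big)_+\Big]d\nu(\omega),$$
$$F(x)=C(x)+\delta\sum_{j<J}j\,\big[L_j-(L_j-y_j)_+(1-k_j)_+\big].$$
The functions $\kappa$ and $\tau_j$ are given below. Path $j$ covers the levels up to $L_j$ by the time $y_j=L_j$, and filler $j$ covers the next band. The small bonus favors the longest path $j<J$ whose switch is still zero.

Each bracket is a constant minus a product of nonnegative, nonincreasing, convex functions of distinct coordinates. Hence, for $v\ge0$, the difference $F(x+v)-F(x)$ is nonnegative and nonincreasing in $x$. The instances are therefore adaptive submodular.

There are four kinds of actions:

- *Path step $j$* adds $1/n$ to $y_j$.
- *Filler step $j$* adds $1/n$ to $z_j$.
- A *lottery* randomizes between path step $j$ and filler step $j$, with probabilities that are multiples of a constant $\eta$.
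- *Main action $j$*, for $j<J$, adds $s_j/n$ to $w$. If $j+1<J$, it also adds $1$ to $k_{j+1}$ with probability $\Lambda/n$. The speeds satisfy $1>s_1>\dots>s_{J-1}$.

Playing path $J$ throughout shows that $V^*\ge n\,\nu((0,1])$.

### 5.2 Instance A: A Fixed Window

Given $m\ge2$, let $\nu$ be Lebesgue measure and set
$$L_j=\frac jJ,\quad \tau_j=L_j,\quad \kappa=e^{-w},\quad \psi_j=1-\frac{j-1/2}{J},\quad s_j=\frac{1+(m-1)\psi_j}{m}+\frac1{8J}.$$

### 5.3 Instance B: Long Windows

Given a rational $q\in(1,1.1)$, set
$$L_j=q^{j-J},\quad \tau_j(\omega)=\min\{e\omega,L_j\},\quad \psi_j=\frac{q}{eL_j},\quad s_j=qL_1\psi_j .$$
The measure $\nu$ has density $1/\omega$ on $(L_1/e,1]$ and an atom at $L_1/e$ of mass
$$b=1+q\sum_{j<J}\psi_j(L_{j+1}-L_j)=1+\frac{(J-1)q^2(q-1)}{e}.$$
Let $\kappa=(1-w/(bL_1))_+$ at the atom and $\kappa=1$ elsewhere.

### 5.4 The Slow Schedule

In both instances, $\nu(B_j)/\psi_j>L_{j+1}-L_j$. Choose a rational $\sigma>0$ such that, for all $j<J$,
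$$2\sigma<L_{j+1}-L_j\le \nu(B_j)/\psi_j-3\sigma.\tag{3}$$
The state is in *regime $j$* if $k_j=0$ and $k_i\ge1$ for all $j<i<J$. The initial regime is $J-1$. In regime $j$, the *principal* actions are path step $j$, filler step $j$, and their lotteries. Plan $P(0)$ takes path steps until $y_j\ge L_j$, and filler steps afterwards.

Let $\bar u$ be the remaining fraction of the horizon. For $j=J-1,\dots,1$, the schedule plays main action $j$ while $L_j+2\sigma<\bar u\le L_{j+1}+2\sigma$. It then follows $P(0)$. If the regime is still some $i\ge2$ when $\bar u=L_i+\sigma$, the schedule is *abandoned* and $P(0)$ starts at once. This has probability at most $Je^{-\Lambda\sigma}$.

While the schedule is in regime $j$,
$$L_j+\sigma\le\bar u\le L_{j+1}+2\sigma.\tag{4}$$
Also, $w\le1$ in Instance A and $w\le(b-1)L_1$ in Instance B.

## 6 Related Work

The closest work is *Adaptive Submodular Policy Optimization* (Anonymous), which gives the two extreme cases of (2). The greedy guarantee is due to Nemhauser et al. (1978), and its adaptive form to Golovin & Krause (2011). Prajapat et al. (2024) and Rohwedder & Zenklusen (2026) study submodular rewards in Markov decision processes. Zolfimoselo et al. (2026) use windows in that setting to limit the memory of past states, whereas our window limits credit for future gains.

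Nota & Thomas (2020) show that a common modified policy gradient can converge to a pessimal policy. Their example shares a parameter between states. Our policies are tabular.

Definition 1 is an instance of consistent planning (Strotz, 1955), whose worst-case cost under present bias was studied by Kleinberg et al. (2016). Groenland & Schäfer (2018) and Chen & Xu (2020) study limited lookahead in congestion and scheduling games, where more foresight can also hurt. Our steps act as overlapping generations of players (Kandori, 1992), and restarting a worst equilibrium after a deviation is the method of Abreu (1988).

## 7 Conclusions

Keeping a fixed number of additional score terms lowers the worst-case guarantee of `KL-SubPO`, by a factor that can exceed two. Discounted credit connects the same two algorithms without this loss.

Our results concern expected updates, tabular policies, and vanishing regularization. The hard instances have $n\gg m$ and break ties adversarially, so they do not predict typical behavior. The exact value of $\rho_m$ for each $m\ge3$ remains open.

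## References

D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica*, 56, 1988.

Anonymous. Adaptive submodular policy optimization. Manuscript under double-blind review.

J. Baxter and P. Bartlett. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15, 2001.

C. Chen and Y. Xu. The curse of rationality in sequential scheduling games. arXiv:2009.03634, 2020.

D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42, 2011.

C. Groenland and G. Schäfer. The curse of ties in congestion games with limited lookahead. In *AAMAS*, 2018.

M. Kandori. Repeated games played by overlapping generations of players. *Review of Economic Studies*, 59, 1992.

J. Kleinberg, S. Oren, and M. Raghavan. Planning problems for sophisticated agents with present bias. arXiv:1603.08177, 2016.

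G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions - I. *Mathematical Programming*, 14, 1978.

C. Nota and P. Thomas. Is the policy gradient a gradient? In *AAMAS*, 2020.

M. Prajapat, M. Mutny, M. Zeilinger, and A. Krause. Submodular reinforcement learning. In *ICLR*, 2024.

L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

R. Strotz. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 23, 1955.

Y. Zolfimoselo, N. Geroliminis, and M. Kamgarpour. Cooperative multi-agent reinforcement learning with submodular trajectory rewards. arXiv:2611.04774, 2026.

# A Proofs

### A.1 Convergence

*Proof of Proposition 2.* Fix a history $h$ and drop it from the notation. Let $Q_a$ be $\Delta(a\mid h)+\beta\log\pi_0(a\mid h)$ plus the expected sum of the following $m-1$ regularized gains, up to the horizon, after playing $a$. It depends only on the policy at longer histories. Since $\pi_0$ has full support, $|Q_a|\le K$ for a constant $K$. Scores have mean zero, so the flow is
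$$\dot\theta_a=\Pr(h)\,\pi_a\big(Q_a-\beta\theta_a-\mathbb E_\pi[Q-\beta\theta]\big).$$
Its stationary policies satisfy $\pi_a\propto e^{Q_a/\beta}$. By backward induction there is exactly one.

The sum $\sum_a\theta_a$ is conserved, and we may take it to be zero. With $A$ actions, $\mathbb E_\pi[\theta]\ge\max_a\theta_a-\log A\ge-\log A$. So any logit below $-2K/\beta-\log A$ increases. All logits thus stay bounded, and $\Pr(h)$ and $\pi_a$ stay bounded away from zero.

Suppose that the policy converges at longer histories, so that $Q\to Q^\infty$. Let $\theta^\infty$ be the centered version of $Q^\infty/\beta$. Then, for some $c>0$,
$$\frac{d}{dt}\frac{\|\theta-\theta^\infty\|^2}{2}=-\beta\Pr(h)\operatorname{Var}_\pi(\theta-\theta^\infty)+o(1)\le-c\|\theta-\theta^\infty\|^2+o(1).$$
Hence $\theta\to\theta^\infty$, which completes the induction.

Finally, let $\beta\to0$ along a sequence on which $\pi_{m,\beta}$ converges. The terms of $Q$ that involve $\beta$ vanish. An action that does not maximize the limiting $Q$ gets probability tending to zero. □

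### A.2 Guarantees

*Proof of Lemma 3.* Let $U_i$ be the expected window gain of the equilibrium when it takes over after $i$ greedy steps, with $U_u=0$. After $i-1$ greedy steps, one available action is another greedy step. It earns $G_i$ plus the first $m-1$ gains of the next window.

If $i>u-m$, those gains make up the whole next window. Otherwise, one gain is omitted, and by submodularity its expectation is at most $G_{i+1}$. Therefore
$$U_{i-1}\ge G_i+U_i-G_{i+1}\mathbb 1\{i\le u-m\}.$$
Summing over $i=1,\dots,u$ proves the claim. □

*Proof of Theorem 4.* If $m\ge n$, an equilibrium is optimal. So let $m<n$ and $K=\lfloor n/m\rfloor$. For $k\le K$, let $\pi_k$ follow $\pi$ until $km$ steps remain and then play greedily. Put $v_k=V(\pi_k)$, and put $v_\ell=V^*$ for $\ell>K$. Let $X_k$ be the expected gain of $\pi$ in the window that starts with $km$ steps left. These windows are disjoint. Together with Lemma 3 for $u=m$, this gives
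$$V(\pi)\ge\sum_{k=1}^KX_k,\qquad V(\pi)\ge v_1.\tag{5}$$

Set $c_\ell=e^{1/\ell}-1$. We claim that
$$X_k\ge c_\ell(v_\ell-v_k)\qquad\text{for } k\le K,\ \ell>k.\tag{6}$$
If $\ell\le K$, then $\pi_k$ and $\pi_\ell$ share their first $n-\ell m$ steps. Apply (1) from that common history, with $L=\ell m$. If $\ell>K$, apply it to the optimal policy, using $n\le\ell m$. In both cases, the gap between $v_\ell$ and the expected reward of $\pi_k$ after a greedy step is at most $1-1/(\ell m)$ times the gap before it.

If the final gap $v_\ell-v_k$ is positive, then the gap $m$ steps earlier was at least $e^{1/\ell}$ times as large. So the last $m$ gains of $\pi_k$ sum to at least $c_\ell(v_\ell-v_k)$. By Lemma 3, $X_k$ is at least this sum, which proves (6).

Let $\bar v_k=\max_{i\le k}v_i$. Then (6) also holds for $\bar v$. Indeed, if $\bar v_\ell>\bar v_k$, then $\bar v_\ell=v_{\ell'}$ for some $k<\ell'\le\ell$, and $c_{\ell'}\ge c_\ell$. Use this with $k=\lceil y\rceil$ and $\ell=\lceil ey+1\rceil$, and integrate over $y\in(0,K]$. The increment $\bar v_{j+1}-\bar v_j$ appears exactly when $y\le j<ey+1$. Hence
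$$\sum_{k=1}^KX_k\ge\frac1e\sum_{j=1}^K(\bar v_{j+1}-\bar v_j)\int_j^{ej+1}c_{\lceil z\rceil}\,dz .$$

Let $s=1/(e-1)$. The function $1/(e^x-1)-1/x$ is increasing for $x>0$, since its derivative is $x^{-2}-(2\sinh(x/2))^{-2}$. Comparing $x=1/\ell$ with $x=1$ gives $1/c_\ell\le\ell-1+s$. Thus $c_{\lceil z\rceil}\ge1/(z+s)$, and each integral is at least
$$\log\frac{ej+1+s}{j+s}=1.$$
By (5), $V(\pi)\ge(V^*-v_1)/e\ge(V^*-V(\pi))/e$. This is the first claim.

Now let $m=2$ and $d_t=V^*-\mathbb E[r(h_t)]\ge0$. Let $G_1,\dots,G_u$ be the greedy gains started after $t$ steps of $\pi$, averaged over $h_t$, where $u=n-t\ge2$. Applying (1) after $0$ and after $u-1$ greedy steps gives
$$d_t\le nG_1,\qquad d_t\le(u-1)G_1+nG_u.$$
By Lemma 3,
$$d_t-d_{t+2}\ge G_1+G_u\ge\frac{d_t+(t+1)G_1}{n}\ge\frac{n+t+1}{n^2}\,d_t .$$
Use this for $t=0,2,\dots,2k-2$, where $k=\lfloor n/2\rfloor$. The coefficients sum to $(kn+k^2)/n^2$, which is $3/4$ for even $n$. For odd $n$, the last step is greedy and contributes a further $1/n$, for a total of $3/4+1/(4n^2)$. Hence $d_n\le e^{-3/4}V^*$. □

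### A.3 Gains in the Hard Instances

We choose the parameters in the following order: $q$ and $J$; then $\sigma$; then $\Lambda$ large; then $\delta$ small. Let $\bar G$ be an upper bound on all gains that is independent of $n$. Choose $\eta$ with $1/\eta$ an integer and $\eta\bar G\le\delta/4$. In Instance A, $m$ is given in advance. In Instance B, these choices do not depend on $m$, and we allow any $m\ge2$ with
$$m(q-1)\psi_{J-1}>\bar G.\tag{7}$$
Put $M=(m-1)/\eta$. Finally, take $n$ large, with $n\sigma$ and all $nL_j$ integers. All derivatives below are right derivatives.

A state in regime $j$ is *clean* if $w$ obeys the bound stated after (4), $z_j<\nu(B_j)/\psi_j$, and $y_i=z_i=0$ for $i\ne j$. At a clean state, $\varphi=\partial F/\partial z_j$ equals $e^{-w}\psi_j$ in Instance A and $\psi_j$ in Instance B.

**Lemma 7 (Margins).** *Let $\delta$ be small enough. At a clean state in regime $j$, the derivative $\partial F/\partial y_j$ is at least $\varphi+\delta$ if $y_j<L_j$, and is zero otherwise. Every nonprincipal action has gain at most $\max\{\partial F/\partial y_j,\varphi\}-\delta$.*

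*Proof.* Write $y=y_j$. We first compare the derivatives of $C$.

*Instance A.* If $y<L_j$, path $j$ has derivative $e^{-w}$. The other paths and $w$ have derivative at most $e^{-w}$, and every filler has at most $e^{-w}\psi_1<e^{-w}$.

If $y\ge L_j$, all levels up to $L_j$ are covered. The other paths and $w$ have derivative at most $e^{-w}(1-L_j)<\varphi$. Fillers $i<j$ have derivative zero, and fillers $i>j$ have $e^{-w}\psi_i<\varphi$.

*Instance B.* For $v\ge L_1$, let
$$I_i(v)=\int_{v/e<\omega\le L_i}\frac{d\omega}{\omega\,\tau_i(\omega)}.$$
This equals $1/v$ if $v\le L_i$. Otherwise it equals $(\log(eL_i/v))_+/L_i$, which is at most $1/v$.

Suppose that $y<L_j$, and put $v=\max\{y,L_1\}$. Apart from the atom, path $j$ has derivative $I_j(v)=1/v$ and path $i$ has at most $I_i(v)\le 1/v$. The atom contributes at least as much to path $j$ as to any other path. The derivative in $w$ is $(1-y/L_1)_+/L_1\le1/v$. Fillers $i\ge j$ have derivative at most $\psi_j\le1/(2v)$. Fillers $i<j$ have at most
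$$\psi_i\Big(1-\frac{y}{eL_{i+1}}\Big)_+\le\min\Big\{\psi_1,\frac{q^2}{4y}\Big\}\le\frac1{2v}.$$

If $y\ge L_j$, every path $i$ has derivative at most $I_i(eL_j)\le1/(eL_j)<\psi_j$. The derivatives in $w$ and in fillers $i<j$ vanish. Fillers $i>j$ have $\psi_i<\psi_j$.

*The bonus.* By concavity, derivatives bound the gains of steps from above. The strict comparisons above have gaps independent of $\delta$, so they survive for small $\delta$. When $y<L_j$, the bonus adds $j\delta$ to path $j$ and at most $(j-1)\delta$ to any other path. This gives the margin between paths. A main action gains at most $s_1\,\partial C/\partial w+\Lambda J\delta$. Since $s_1<1$ and $\varphi\ge\psi_{J-1}/e$, it also has the required margin. □

Call a state *regular* if it is reached from a scheduled state in regime $j$ with at most $M$ nonprincipal actions, the regime is unchanged, and $z_j\le L_{j+1}-L_j+2\sigma$. At a regular state $x$, let $\varphi_x$ be the gain of filler step $j$. Let $\gamma_1,\dots,\gamma_m$ be the first $m$ gains of $P(0)$, ignoring the horizon. Let $\Gamma_x(i)=\gamma_1+\dots+\gamma_i$, interpolated linearly on $[0,m]$. For large $n$, the following hold.

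**(R1)** Path $j$ and filler $j$ do not affect each other's gains. The next $m$ filler steps each gain $\varphi_x$. A path step gains more than $\varphi_x$ if $y_j<L_j$, and zero otherwise. In particular, $\gamma_1\ge\dots\ge\gamma_m\ge\varphi_x$.

**(R2)** Every nonprincipal action gains at most $\gamma_m-\delta/2$.

To verify these, note that the path and the filler cover disjoint levels, and that (3) keeps the filler from running out. Removing the nonprincipal actions taken since the schedule gives a clean state. This changes principal gains by $O(1/n)$, because all factors in $C$ are Lipschitz, and it can only raise nonprincipal gains. Now (R1) follows from Lemma 7.

For (R2), apply Lemma 7 to this clean state with $y_j$ increased by $m/n$. The increase changes nonprincipal gains by $O(1/n)$. At the resulting state, $\max\{\partial F/\partial y_j,\varphi\}\le\gamma_m+O(1/n)$.

### A.4 The Schedule Is an Equilibrium

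**Lemma 8.** *For large $n$, some deterministic, order-dependent $m$-equilibrium follows the slow schedule.*

*Proof.* For a multiple $d$ of $\eta$ in $[0,m-1]$, define plan $P(d)$ as follows. Take $\lfloor d\rfloor$ filler steps. If $d$ is not an integer, play the lottery that gives a filler step with probability $d-\lfloor d\rfloor$, and the next step of $P(0)$ otherwise. Then follow $P(0)$. By (R1), for $i\in\{m-1,m\}$, the first $i$ steps of $P(d)$ earn $d\varphi_x+\Gamma_x(i-d)$. Its window gain is therefore
$$W_x(d)=d\varphi_x+\Gamma_x(m-d).$$
This expression is nonincreasing in $d\in[0,m]$.

*The policy.* Follow the schedule until the first deviation. From that step on, let $N$ count all steps except those that raise $y_j$ from below $L_j$, where $j$ is the regime at that deviation. Define the *allowance* $D=(m-1-\eta N)_+$, so that $D=m-1$ on the schedule.

After a deviation from a scheduled main action, or from a plan $P(d)$ with $d>0$, start $P(D)$ with the updated allowance, provided that the regime has not changed. After any other deviation, follow an arbitrary deterministic equilibrium of the remaining problem.

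The remaining plan $P(d)$ always has $d\le D$, since a step that lowers $D$ by $\eta$ replaces $d$ by $(d-1)_+$. If $d>0$, then $N<M$, and by (4) at least $n\sigma-M\ge m$ steps remain. Every plan completes its path, so (4) also bounds $z_j$ as required for regularity. Hence all states visited by plans are regular.

*No deviation from $P(0)$ is profitable.* Consider any play of $i\le m$ steps from $x$. Count principal steps at their realized gain and other steps at their conditional expected gain. By submodularity and (R1), any $i'$ principal steps earn at most $\Gamma_x(i')$. By (R2), every other step earns at most $\gamma_m$. The total is at most $\Gamma_x(i)$, which $P(0)$ attains.

*Every other deviation earns at most $W_x(D)$.* Here $D\ge\eta$ is the allowance before the deviation. Put $D'=D-\eta$. There are three cases.

1. A path step with $y_j<L_j$ leaves the allowance unchanged. With the ensuing plan, it earns exactly $D\varphi_x+\Gamma_x(m-D)=W_x(D)$.
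2. A filler step, or a path step with $y_j\ge L_j$, earns with the ensuing plan at most $\varphi_x+D'\varphi_x+\Gamma_x(m-1-D')=W_x(D'+1)\le W_x(D)$.
3. A nonprincipal action changes the regime with probability at most $\Lambda/n$. Otherwise, the new state $x'$ has $\varphi_{x'}\le\varphi_x$ and $\Gamma_{x'}\le\Gamma_x$. By (R2), for large $n$, the window gain is at most
$$\gamma_m-\frac\delta2+D'\varphi_x+\Gamma_x(m-1-D')+\frac{\Lambda m\bar G}{n}\le\gamma_m+D\varphi_x+\Gamma_x(m-1-D)\le W_x(D).$$

Principal lotteries average the first two cases. Following a plan earns $W_x(d)\ge W_x(D)$, so no deviation from a plan is profitable.

*No deviation from the schedule is profitable.* Suppose that main action $j$ is due. The regime is $j$ or $j+1$, and a deviation earns at most $W_x(m-1)=\gamma_1+(m-1)\varphi_x$. Each of the next $m$ scheduled steps is either a main action of speed at least $s_j$ or one of the first $m$ steps of a path.

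In Instance A, the schedule thus earns at least $ms_je^{-w}-O(1/n)$. A deviation earns at most $e^{-w}(1+(m-1)\psi_j)+J\delta$. The difference is at least $m/(8eJ)-J\delta-O(1/n)$, which is positive.

In Instance B, the schedule earns at least $ms_j/L_1=mq\psi_j$. A deviation earns at most $\bar G+m\psi_j$, which is smaller by (7). □

### A.5 Making the Equilibrium Unique

The policy in Lemma 8 uses the order of the history and breaks ties unfavorably. The next lemma removes both features.

**Lemma 9.** *Consider an instance with independent observations and a deterministic, order-dependent $m$-equilibrium of value $V$. For every $\varepsilon'>0$, there is an adaptive submodular instance with the same horizon and no smaller optimum, whose unique $m$-equilibrium has value at most $V+\varepsilon'$.*

*Proof.* For each nonempty history $h$, let $\pi_h$ be a deterministic equilibrium of the problem started at $h$ that minimizes the expected gain in its first $m-1$ steps. Let $\pi_\emptyset$ be the given equilibrium. Consider the scheme that follows $\pi_\emptyset$ and restarts with $\pi_h$ whenever a deviation leads to $h$.

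No action followed by a restart is better than compliance. Indeed, the continuation of the current equilibrium after that action is one of the candidates in the definition of $\pi_h$. This also covers the prescribed action followed by a restart.

*Encoding the order.* Replace each action by $R$ copies with *labels* in $\mathbb Z_R$. Append an independent uniform *tag* in $\mathbb Z_R$ to every observation. Let $\chi(h)$ be the sum of the tags in $h$. By recursion on $|h|\le n$, we define an ordered list $\zeta(h)$ of elements of $h$, and a prescribed action when $|h|<n$.

- The prescribed action at $h$ is the action of $\pi_{h-\zeta(h)}$ after the sequence $\zeta(h)$, ignoring labels and tags. Its label is $\chi(h)$.
- An element $c$ of $h$ is *last* if its labeled action is the one prescribed at $h-c$. If exactly one element is last, counting multiplicity, then $\zeta(h)$ is $\zeta(h-c)$ followed by $c$. Otherwise $\zeta(h)$ is empty.

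Fix any $h$ and any action, and let $c$ be the new element. An old element can be last in $h+c$ for only one value of the new tag. So, with probability at least $1-n/R$, the prescribed action appends $c$ to the list and any other action empties it. Thus, from every history, the prescriptions implement the restart scheme except with probability $n^2/R$.

*Breaking ties.* Set $|\zeta(h)|=0$ for $|h|>n$, and define
$$r'(h)=r(h)+\varepsilon\Big(|\zeta(h)|+\sum_{i=0}^{|h|-1}2n(n+2-i)_+\Big).$$
Adding an element changes $|\zeta|$ by at most $n$, and does not change it once $|h|>n$. The increments of the sum are at least $4n$ for $|h|\le n$, and they fall by $2n$ per step until they reach zero. So the gains of the added term are nonnegative and nonincreasing, and $r'\ge r$ is adaptive submodular.

Suppose that all later steps follow the prescriptions. In terms of $r$, the prescribed action is at least as good as any other, up to $O(1/R)$. It also makes the expectation of $|\zeta|$ at the end of the window larger by at least $1-O(1/R)$. For large $R$, it is therefore the unique best action. By backward induction, the prescriptions form the unique equilibrium. Its value is $V+O(\varepsilon)+O(1/R)$. Choose $\varepsilon$ small and then $R$ large. □

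*Proof of Theorem 5.* By Lemmas 8 and 9 and Proposition 2, $\rho_m$ is at most the value of the slow schedule divided by $n\,\nu((0,1])$. The bonus in $F$ is at most $J^2\delta$, and the schedule is abandoned with probability at most $Je^{-\Lambda\sigma}$. Both contributions can be made arbitrarily small. If the schedule is not abandoned, its final plan covers only levels up to $L_2$.

In Instance A, the final main coordinate is at most $\sum_{j<J}s_j/J\le\frac{m+1}{2m}+\frac1{8J}$. Hence
$$\rho_m\le1-\exp\Big[-\frac{m+1}{2m}-\frac1{8J}\Big]+\frac2J .$$
Letting $J\to\infty$ proves the first claim.

In Instance B, the main coordinate covers only the atom. So, for all $m\ge2$ that satisfy (7),
$$\rho_m\le\frac{\nu((0,L_2])}{\nu((0,1])}=\frac{b+1+\log q}{b+1+(J-1)\log q}.$$
This bounds $\limsup_m\rho_m$ for every $q$ and $J$. Letting $J\to\infty$ gives
$$\limsup_{m\to\infty}\rho_m\le\frac{q^2(q-1)}{q^2(q-1)+e\log q},$$
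and the right side tends to $1/(1+e)$ as $q\to1$. □

### A.6 Discounting

*Proof of Theorem 6.* Let $d_t=V^*-\mathbb E[r(h_t)]$, and assume that $d_n>0$, as otherwise there is nothing to prove. Put
$$\mu=1-\frac1n,\qquad \alpha_t=\frac1n\sum_{j=0}^{n-t-1}(\lambda\mu)^j.$$
By (1), the first $i$ greedy steps from $h_t$ earn at least $(1-\mu^i)d_t$ in expectation. By summation by parts, the expected discounted gain of the greedy policy from $h_t$ to the horizon is at least $\alpha_td_t$. Let $U(h)$ be the discounted window gain of $\pi$ at $h$, and let $U_t=\mathbb E[U(h_t)]$.

*No truncation.* By dynamic programming, $\pi$ maximizes the discounted gain from every history. So $Y_t=U_t-\alpha_td_t\ge0$, with $Y_n=0$. Let $b_t=1-\lambda\alpha_{t+1}>0$. Then $1-\alpha_t=\mu b_t$ and $U_t-\lambda U_{t+1}=d_t-d_{t+1}$, so
$$Y_t-\lambda Y_{t+1}=b_t(\mu d_t-d_{t+1}).$$
Let $p_t=\mu^{n-1-t}/b_t$. Since $b_{t-1}\ge\lambda(1-\alpha_t)=\lambda\mu b_t$, we have $p_t\ge\lambda p_{t-1}$. Therefore
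$$\mu^nd_0-d_n=\sum_{t=0}^{n-1}p_t(Y_t-\lambda Y_{t+1})=p_0Y_0+\sum_{t=1}^{n-1}(p_t-\lambda p_{t-1})Y_t\ge0,$$
and $d_n\le V^*/e$.

*Any window.* Let $h'$ be the history after a greedy step from $h$. The last gain in the window at $h'$ is at most $G(h)$ in expectation. So the greedy deviation gives
$$U(h)\ge(1-\lambda^m)G(h)+\lambda\,\mathbb E[U(h')].$$
Iterating to the horizon yields $U_t\ge(1-\lambda^m)\alpha_td_t$. Since $d_t$ is nonincreasing,
$$\sum_{t<n}\frac{U_t}{d_t}\le\frac{1-\lambda^m}{1-\lambda}\sum_{t<n}\frac{d_t-d_{t+1}}{d_t}\le\frac{1-\lambda^m}{1-\lambda}\log\frac{d_0}{d_n}.$$
Finally, $\mu^j(1-j/n)_+\ge1-2j/n$ for all $j\ge0$. Hence
$$\log\frac{d_0}{d_n}\ge(1-\lambda)\sum_{t<n}\alpha_t=(1-\lambda)\sum_{j\ge0}(\lambda\mu)^j\Big(1-\frac jn\Big)_+\ge1-\frac{2\lambda}{(1-\lambda)n}.$$
This is the second claim. □
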